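# Compressive Affine Phase Retrieval: One Sharp Threshold for Linear Programming, Lifting and Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive affine phase retrieval asks for an $s$-sparse vector $x_0\in\mathbb R^n$ from the magnitudes $y=|Ax_0+b|$, where the reference $b$ is known. Li, Chen and Sun proposed a lifted model, CAPReaL, for this problem without a recovery guarantee. We determine how many Gaussian measurements convex relaxations need. In the first part, we show that a linear program with no lifting, anchor or parameter recovers $x_0$ once an explicit quantity $\Psi$, which measures the reference, exceeds $(2+o(1))s\log(en/s)$. For flat signals, $m\le s^{2-\epsilon}$ measurements and $\log n/\log m\to\infty$, we prove that no fixed level of the sum-of-squares hierarchy improves even the constant $2$. For a reference of small relative amplitude $\rho$, the common threshold is $m\sim6\sqrt{2\pi}\,s\rho^{-3}\log n$. In the second part, we show that CAPReaL attains this threshold after one matrix inequality is added, and needs order $s^2$ measurements without it. We also compute $x_0$ from $O(s\rho^{-2}\log n)$ measurements. Thus a weak reference makes the signal easy to find well before the hierarchy can certify it.

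## 1. Introduction

In this paper, we study the recovery of a nonzero $s$-sparse vector $x_0\in\mathbb R^n$ from
$$y=|Ax_0+b|,\tag{1.1}$$
where $A=[a_1,\dots,a_m]^T$ has independent standard Gaussian entries and $b\in\mathbb R^m$ is a known deterministic reference. Measurements of this form model holography and phase retrieval with a known background. Their injectivity was studied in [7]. Huang, Sun and Xu [12] considered the nonconvex program
$$\min\|x\|_1\quad\text{subject to}\quad|Ax+b|=y.\tag{1.2}$$
For a reference with entries of equal nonzero modulus, they proved that $O(s\log(en/s))$ measurements make $x_0$ its unique solution.

To obtain a tractable method, Li, Chen and Sun [13] lifted (1.1) by $X=xx^T$ and proposed the CAPReaL model
$$\min\ \operatorname{tr}X+\tau\|X\|_1+\lambda\|x\|_1\quad\text{subject to}\quad a_i^TXa_i+2b_ia_i^Tx+b_i^2=y_i^2,\ \ 1\le i\le m.\tag{1.3}$$
They relax $X=xx^T$ to $X\succeq0$, prove that an inertial ADMM solves the relaxed problem, and test recovery numerically. Without a reference, lifted programs of this type need about $s^2$ measurements [14]. Two questions arise. Does a reference let a convex relaxation pass this quadratic barrier? If so, how much does lifting contribute?

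In the first part of this paper, we answer both questions in terms of
$$\Psi=\sum_{i=1}^m\psi\Big(\frac{b_i}{\|x_0\|_2}\Big),\qquad\psi(r)=\frac1{\sqrt{2\pi}}\int_0^{|r|}u^2e^{-u^2/2}\,du.\tag{1.4}$$
The linear program
$$\min\|x\|_1\quad\text{subject to}\quad|Ax+b|\le y\tag{1.5}$$
has the recovery guarantee of basis pursuit with $\Psi$ linear measurements. Below its threshold, and below the quadratic barrier, every fixed level of the sum-of-squares hierarchy for (1.2) fails too.

The function $\psi$ is cubic near zero for a simple reason. Shrinking $x_0$ slightly violates the $i$-th constraint of (1.5) only if $a_i^Tx_0$ lies between $0$ and $-b_i$. If $|b_i|=\rho\|x_0\|_2$, a fraction of order $\rho$ of the constraints is violated, each by an amount proportional to $\rho$.

In the second part, we treat CAPReaL and give an algorithm that works below the threshold. For $\rho\to0$, in the regime of Corollary 3.3, the outcome is as follows.

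| Task | Number of measurements |
|---|---|
| $x_0$ is the unique solution of (1.2) | $Cs\log(en/s)$ suffice [12] |
| $x_0$ is computed in polynomial time | $Cs\rho^{-2}\log n$ suffice |
| (1.5), or a fixed level of the hierarchy, is exact | $(6\sqrt{2\pi}+o(1))\,s\rho^{-3}\log n$ are necessary and sufficient |

### 1.1. Contributions

The first contribution is a stable, anchor-free recovery guarantee for (1.5) with an arbitrary reference. Relaxing magnitudes to inequalities is the idea of PhaseMax [1, 9], whose sparse version [11] needs an anchor correlated with $x_0$. Convex relaxation with a known background was used for Fourier data in [22], and specially designed affine measurements were studied in [21]. Our proof adapts the Gaussian width method [5, 10].

The second and main contribution is the matching lower bound for the hierarchy, Theorem 3.2(ii). The closest results we know are the bound of [14] for one semidefinite program with $b=0$, and the sum-of-squares bounds for planted affine planes [8] and sparse PCA [18]. None of these treats sparse recovery with a reference or gives a sharp threshold. Taking pseudo-moments from a planted distribution is an established idea [3, 15]. We prove positivity by a different route, sampling one block at a time and then interpolating in an analytic parameter.

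The third contribution is the analysis of CAPReaL and the gap between finding and certifying $x_0$. For such gaps in other problems, see [2]. A related cubic law holds for maximum $\ell_1$-margin classifiers [19].

Our results concern real Gaussian measurements. The lower bound at level $d$ requires $n\ge m^{Cd}$. For CAPReaL we also prove one for $n\ge Cm$, with a non-sharp constant. We do not claim that $s\rho^{-2}\log n$ is optimal among polynomial-time algorithms.

### 1.2. Organization

Section 2 defines and compares the relaxations. Section 3 states and proves the threshold theorem. Section 4 treats CAPReaL and recovery below the threshold.

### 1.3. Notation

Absolute values, positive parts and inequalities act entrywise on vectors, and $\|X\|_1=\sum|X_{jk}|$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z,Z'$ are independent standard Gaussian vectors. The width of a closed cone is $w(\mathcal C)=\mathbb E\sup\{\langle Z,h\rangle:h\in\mathcal C,\|h\|_2\le1\}$.

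We fix a set $I_0\supseteq\operatorname{supp}x_0$ of size $s$ and put $s_1=\|x_0\|_1^2/\|x_0\|_2^2\le s$. The signal is *flat* if $s_1=s$. Constants $c,C$ may change from line to line. From (1.4),
$$\psi(r)\ge c\min(|r|,1)^3,\qquad\psi(\alpha r)\le\alpha^3\psi(r)\ \ (\alpha\ge1),\qquad\int_0^{|r|}u^4\varphi(u)\,du\le3\psi(r).\tag{1.6}$$
In proofs we change the signs of rows so that $b\ge0$, and we rescale so that $\|x_0\|_2=1$ whenever the claim is scale invariant. For standard concentration and empirical process inequalities see [4]. For hypercontractivity and the Efron–Stein decomposition see [16].

## 2. Convex Relaxations

By *coupled CAPReaL* we mean (1.3) with the linear matrix inequality
$$\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0,\quad\text{that is,}\quad X\succeq xx^T.\tag{2.1}$$

A *pseudo-expectation of degree $2d$* for a polynomial system $\{p_i=0,\ g_j\ge0\}$ is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2d$ such that
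$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}[p_if]=0,\qquad\widetilde{\mathbb E}[f^2g_{j_1}\cdots g_{j_k}]\ge0\quad(k\ge0)$$
whenever the arguments have degree at most $2d$. Its existence rules out a sum-of-squares refutation of the system in degree $2d$.

Let $\mathcal S(R_1,R_2)$ be the following system in $x,u\in\mathbb R^n$:
$$(a_i^Tx+b_i)^2=y_i^2,\qquad u_j^2=x_j^2,\qquad u_j\pm x_j\ge0,\qquad\sum_ju_j\le R_1,\qquad\sum_jx_j^2\le R_2^2.$$
Level $d$ of the hierarchy is *exact* if $\mathcal S(R_1,\|x_0\|_2)$ has no pseudo-expectation of degree $2d$ for any $R_1<\|x_0\|_1$. Thus the hierarchy may multiply all constraints and is given $\|x_0\|_2$ for free.

**Proposition 2.1.** *If $\widetilde{\mathbb E}$ is a pseudo-expectation of degree $2$ for $\mathcal S(R_1,R_2)$, then $(\bar x,X)=(\widetilde{\mathbb E}x,\widetilde{\mathbb E}xx^T)$ is feasible for coupled CAPReaL, and*
$$\|\bar x\|_1\le R_1,\qquad\|X\|_1\le R_1^2,\qquad\operatorname{tr}X\le R_2^2.$$
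*If $(x,X)$ is feasible for coupled CAPReaL, then $x$ is feasible for (1.5). Hence every level is exact when $x_0$ solves (1.5).*

*Proof.* In the first claim, only the bound on $\|X\|_1$ is not immediate. The identity
$$2(u_ju_k\pm x_jx_k)=(u_j+x_j)(u_k\pm x_k)+(u_j-x_j)(u_k\mp x_k)$$
gives $\|X\|_1\le\widetilde{\mathbb E}(\sum u_j)^2$. This is at most $R_1^2$ because $\widetilde{\mathbb E}[(R_1-\sum u_j)(R_1+\sum u_j)]\ge0$. The second claim follows from $y_i^2-(a_i^Tx+b_i)^2=a_i^T(X-xx^T)a_i\ge0$. ∎

## 3. The Sharp Threshold

The lower bound is proved under the following assumption, with $0<\epsilon<1$.

**Assumption 3.1.** $s\le m$ and $\|x_0\|_1\ge m^{1/4+\epsilon}\max(\|x_0\|_2,\|b\|_\infty)$.

For a flat signal and a reference of bounded relative amplitude, this says that $m$ is polynomially smaller than $s^2$. Our main result is the following.

**Theorem 3.2.**

*(i) There is an absolute constant $C$ such that, if $t\ge1$ and*
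$$\sqrt\Psi>\sqrt{2s\log(en/s)}+Ct,$$
*then $x_0$ is the unique solution of (1.5) with probability at least $1-2e^{-t^2}$.*

*(ii) There are $c,C,m_0>0$, depending only on $\epsilon$, with the following property. Suppose that Assumption 3.1 holds, $m\ge m_0$, $1\le d\le m^c$, $n\ge m^{Cd}$, and*
$$\Psi\le(2-\epsilon)s_1\log n.$$
*Then, with probability at least $1-m^{-1/2}$, the system*
$$\mathcal S\big((1-\epsilon^2/800)\|x_0\|_1,\ (1-\epsilon^2/800)\|x_0\|_2\big)$$
*has a pseudo-expectation of degree $2d$. In that case level $d$ is not exact, $x_0$ does not solve (1.5), and $(x_0,x_0x_0^T)$ does not solve coupled CAPReaL for any $\tau,\lambda\ge0$.*

For flat signals the two conclusions meet. For a constant reference they read as follows.

**Corollary 3.3.** *Let $x_0$ be flat and $|b_i|=\rho\|x_0\|_2$ with $\rho>0$ bounded. Let $s\to\infty$, $s\le m\le s^{2-\epsilon}$ and $\log n/\log m\to\infty$. Put*
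$$m_*=\frac{2s\log n}{\psi(\rho)}.$$
*If $m\ge(1+\epsilon)m_*$, then (1.5) recovers $x_0$ with probability tending to one. If $m\le(1-\epsilon)m_*$, then each fixed level is exact with probability tending to zero. As $\rho\to0$, $m_*\sim6\sqrt{2\pi}\,s\rho^{-3}\log n$.*

For example, the transition lies inside this range when $\log n=\log^2s$ and $\rho=s^{-\alpha}$ with $0\le\alpha<(1-\epsilon)/3$.

We prove the first conclusion of Theorem 3.2 in Section 3.1. In Section 3.2 we show that the hierarchy sees only the convex hull of each measurement constraint, and in Section 3.3 we deduce the second conclusion. Sections 3.4 and 3.5 supply the positivity argument.

### 3.1. Recovery by linear programming

We prove a stronger statement, valid for any cone of errors.

**Theorem 3.4.** *Let $\mathcal C\subset\mathbb R^n$ be a closed cone and $t\ge1$. With probability at least $1-2e^{-t^2}$, every $h\in\mathcal C$ satisfies*
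$$\big\|\big(|A(x_0+h)+b|-|Ax_0+b|\big)_+\big\|_2\ge\big(\sqrt\Psi-w(\mathcal C)-Ct\big)\|h\|_2.\tag{3.1}$$

*Proof.* We may assume $t\le\sqrt\Psi$. Let $J_0=\{i:a_i^Tx_0<-b_i\}$. The left side of (3.1) is at least $\|((Ah)_+)_{J_0^c}\|_2$.

The variable $b_i^2\mathbf 1_{i\in J_0}$ is at most $\min(b_i^2,(a_i^Tx_0)^2)$. For $k\ge2$ its $k$-th moment is therefore at most $2^kk!\min(b_i,1)^4\le C2^kk!\,\psi(b_i)$. By Bernstein's inequality, with probability at least $1-e^{-t^2}$ the set $J_0$ belongs to the deterministic family
$$\mathcal J=\Big\{J:\ \sum_{i\in J}b_i^2\le\sum_ib_i^2\Phi(-b_i)+\Delta\Big\},\qquad\Delta=Ct\sqrt\Psi.$$

Put $F(v)=\min_{J\in\mathcal J}\|(v_+)_{J^c}\|_2$. This function is $1$-Lipschitz and positively homogeneous, and
$$F(v)^2\ge\sum_i\min((v_i)_+,b_i)^2-\sum_ib_i^2\Phi(-b_i)-\Delta.$$
Since $\mathbb E\min((Z_i)_+,b_i)^2=\psi(b_i)+b_i^2\Phi(-b_i)$, we get $\mathbb EF(Z)^2\ge\Psi-\Delta$. As $\operatorname{Var}F(Z)\le1$, it follows that $\mathbb EF(Z)\ge\sqrt\Psi-\Delta/\sqrt\Psi-1$.

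We now use Gordon's inequality [10]. Consider two centered Gaussian processes whose covariances agree whenever the outer indices agree. If the first has the larger covariances otherwise, then it has the larger expected min–max. Take the outer index $(h,J)$, with $h\in\mathcal C$ a unit vector and $J\in\mathcal J$, and the inner index $\nu\ge0$ with $\|\nu\|_2\le1$. Let $\bar\nu$ be $\nu$ with its entries in $J$ set to zero. Compare
$$\bar\nu^TAh+\zeta\|\bar\nu\|_2\qquad\text{and}\qquad\bar\nu^TZ+\|\bar\nu\|_2\langle Z',h\rangle,$$
where $\zeta$ is an independent standard normal variable. The difference of covariances is
$$(\|\bar\nu\|_2\|\bar\nu'\|_2-\langle\bar\nu,\bar\nu'\rangle)(1-\langle h,h'\rangle)\ge0,$$
and it vanishes for $h=h'$. Hence $\mathbb E\min_hF(Ah)\ge\mathbb EF(Z)-w(\mathcal C)-1$. Gaussian concentration for the $1$-Lipschitz function $A\mapsto\min_hF(Ah)$ completes the proof. ∎

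*Proof of the first conclusion in Theorem 3.2.* For $v$ supported in $I_0$, let
$$\mathcal C_v=\{h:\|h_{I_0^c}\|_1+\langle v,h\rangle\le0\}.$$
For $\alpha\ge0$ and $h\in\mathcal C_v$ with $\|h\|_2\le1$,
$$\langle Z,h\rangle\le\Big(\|Z_{I_0}-\alpha v\|_2^2+\sum_{j\notin I_0}(|Z_j|-\alpha)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|Z_j|-\alpha)_+^2\le e^{-\alpha^2/2}$, the choice $\alpha^2=2\log(n/s)$ gives
$$w(\mathcal C_v)^2\le2s+2\|v\|_2^2\log(n/s).\tag{3.2}$$
If $x_0+h$ solves (1.5), then $h\in\mathcal C_{\operatorname{sgn}x_0}$ and the left side of (3.1) vanishes. Thus $h=0$. ∎

**Remark 3.5.** Recovery is stable. Suppose $\|y-|Ax_0+b|\|_2\le\delta$, and relax the constraint in (1.5) to $\|(|Ax+b|-y)_+\|_2\le\delta$. By (3.1), every solution is within distance $2\delta/(\sqrt\Psi-\sqrt{2s\log(en/s)}-Ct)$ of $x_0$.

### 3.2. The hierarchy sees only convex hulls

**Theorem 3.6.** *Let $0<\epsilon<1/4$ and $p\ge1$. There are $c,C,m_0>0$, depending only on $\epsilon$ and $p$, such that the following holds for*
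$$m\ge m_0,\qquad1\le d\le m^c,\qquad m^{1/2+2\epsilon}\le q\le m\tag{3.3}$$
*and $n\ge m^{Cd}$, where $q$ is an integer. Let $T>0$, and let $K_1,\dots,K_m\subset\mathbb R$ be fixed two-point sets of diameter at most $Tm^{-1/4-\epsilon}$. Suppose that some $r\in\prod_i\operatorname{conv}K_i$ satisfies*
$$\|r\|_2^2\le(2-\epsilon)T^2\log n.$$
*Then, with probability at least $1-3/m$, the following system in $z\in\mathbb R^n$ and $v\in\mathbb R^m$ has a pseudo-expectation of degree $2d$:*
$$z_j^2=z_j,\qquad\sum_jz_j=q,\qquad\prod_{k\in K_i}(v_i-k)=0,\qquad\Big\|\frac TqAz-v\Big\|_2^2\le T^2m^{-2p}.\tag{3.4}$$

We reduce this to a centered statement. Put $B=q^{1/2}m^{-1/4-\epsilon}\ge1$, and let $\pi_1,\dots,\pi_m$ be mean-zero laws, each on at most two points of $[-B,B]$. Let $\xi_{\ell,j}$, for $\ell\le q$ and $j\le N$, be independent standard Gaussian vectors in $\mathbb R^m$. Define
$$\widehat\Omega=\{1,\dots,N\}^q\times\prod_i\operatorname{supp}\pi_i,\qquad\mathbf e(j_1,\dots,j_q,t)=q^{-1/2}\sum_\ell\xi_{\ell,j_\ell}-t.$$
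Let $\mathcal F_k$ be the span of the functions on $\widehat\Omega$ that depend on at most $k$ of its $q+m$ coordinates. The next proposition is proved in Section 3.5.

**Proposition 3.7.** *There are $c,m_0$ and an integer $C$, depending only on $\epsilon$ and $p$, such that the following holds under (3.3) with $N=m^{Cd}$. With probability at least $1-1/m$, some linear functional $\mathcal L$ on $\mathcal F_{2d+2}$ satisfies*
$$\mathcal L1=1,\qquad\mathcal L[f^2]\ge0,\qquad\mathcal L\big[(m^{-2p}-\|\mathbf e\|_2^2)f^2\big]\ge0\qquad(f\in\mathcal F_d).$$

*Proof of Theorem 3.6.* Put $\mu=r/T$, and let $\mathcal R(a)=e^{\langle\mu,a\rangle-\|\mu\|_2^2/2}$ be the density of $N(\mu,I)$ relative to $N(0,I)$. Accept each column $a$ of $A$ independently with probability $\min(1,n^{-1+\epsilon/4}\mathcal R(a))$.

Under $N(\mu,I)$, the variable $\log\mathcal R$ is normal with mean at most $(1-\epsilon/2)\log n$ and variance at most $2\log n$. It exceeds $(1-\epsilon/4)\log n$ with probability at most $n^{-\epsilon^2/64}$. So a column is accepted with probability at least $\frac12n^{-1+\epsilon/4}$, and an accepted column has law within $n^{-\epsilon^2/64}$ of $N(\mu,I)$ in total variation.

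Take the constant in $n\ge m^{Cd}$ large. Outside probability $2/m$, at least $qN$ columns are then accepted, and the first $qN$ of them can be coupled to equal $\mu+\xi_{\ell,j}$.

Let $\pi_i$ be the mean-zero law on $(\sqrt q/T)(K_i-r_i)\subset[-B,B]$. It exists because $r_i\in\operatorname{conv}K_i$. At the point $(j_1,\dots,j_q,t)\in\widehat\Omega$, let $z$ be the indicator of the $q$ columns labelled $(\ell,j_\ell)$, and let $v=r+Tt/\sqrt q$. Each $z_j$ and $v_i$ belongs to $\mathcal F_1$. The equations of (3.4) hold identically, and $(T/q)Az-v=T\mathbf e/\sqrt q$. Hence $f\mapsto\mathcal L[f(z,v)]$ is the required pseudo-expectation. ∎

### 3.3. Failure below the threshold

Let $g=Ax_0$ and $0<\eta\le1$. The vector $(1-\eta)x_0+x'$ satisfies (1.1) exactly when $(Ax')_i$ lies in
$$K_i=\{\pm y_i-b_i-(1-\eta)g_i\}$$
for every $i$. Let $r_i$ be the point of $\operatorname{conv}K_i$ nearest to zero. Then
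$$|r_i|=\big(|(1-\eta)g_i+b_i|-|g_i+b_i|\big)_+\le\eta|g_i|\,\mathbf 1\{-b_i/(1-\eta/2)<g_i<0\}.$$
Summing the squares and using (1.6), we obtain a random variable $Y$ with
$$\|r\|_2^2\le\eta^2Y,\qquad\mathbb EY\le(1-\eta/2)^{-3}\Psi,\qquad\operatorname{Var}Y\le3\,\mathbb EY.\tag{3.5}$$
The columns of $A$ outside $I_0$ are independent of $g$.

*Proof of the second conclusion in Theorem 3.2.* Take $\eta=\epsilon/20$ and $T=\eta(1-\eta)\sqrt{s_1}$. Then $\mathbb EY\le(2-0.8\epsilon)s_1\log n$. Since $s_1\ge m^{1/2+2\epsilon}$, Chebyshev's inequality gives $Y\le(2-\epsilon/2)s_1\log n$ outside probability $o(m^{-1/2})$. We may also assume $\|g\|_\infty\le\log m$. For large $m$, these bounds and Assumption 3.1 give
$$\|r\|_2^2\le(2-\epsilon/4)T^2\log n,\qquad\operatorname{diam}K_i=2y_i\le Tm^{-1/4-\epsilon/5}.$$

Reserve a set $I_1$ of $2m$ columns outside $I_0$. Conditionally on $g$, apply Theorem 3.6 to the columns outside $I_0\cup I_1$, of which there are at least $n/2$. Use the parameters $\epsilon/5$, $p=5$, $q=m$, and $2d$ in place of $d$. This gives a pseudo-expectation of degree $4d$ in $(z,v)$ for the equations of (3.4) and the inequality
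$$G:=\delta^2-\|\mathbf r\|_2^2\ge0,\qquad\text{where}\quad\mathbf r=\frac TmAz-v,\quad\delta=Tm^{-5}.$$

We remove the residual $\mathbf r$ with the reserved columns. Outside probability $O(m^{-3/2})$, the pseudo-inverse satisfies $\|A_{I_1}^\dagger\|\le1$, and $\ker A_{I_1}$ contains a unit vector $k$ with $\min_j|k_j|\ge m^{-3}$. For the latter, note that a uniformly chosen unit vector of this kernel is uniform on the sphere of $\mathbb R^{2m}$. Extending vectors by zero, substitute
$$x=(1-\eta)x_0+\frac Tmz+\big(m^3\delta k-A_{I_1}^\dagger\mathbf r\big),\qquad u_j=\varsigma_jx_j.$$
Here $\varsigma_j=\operatorname{sgn}x_{0,j}$ on the support of $x_0$, $\varsigma_j=\operatorname{sgn}k_j$ on $I_1$, and $\varsigma_j=1$ elsewhere. The substitution is affine, and $Ax=(1-\eta)g+v$. So all equations of $\mathcal S$ hold exactly.

Modulo the equations of (3.4),
$$\sum_ju_j=(1-\eta^2)\sqrt{s_1}+m^3\delta\|k\|_1-\langle\varsigma_{I_1},A_{I_1}^\dagger\mathbf r\rangle,$$
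$$\sum_jx_j^2=(1-\eta)^2+T^2/m+m^6\delta^2+\|A_{I_1}^\dagger\mathbf r\|_2^2,$$
where $T^2/m\le\eta^2$. For every $\alpha\in\mathbb R^m$ with $\|\alpha\|_2\le1$ we have the identity
$$2\delta(\delta-\langle\alpha,\mathbf r\rangle)=\|\delta\alpha-\mathbf r\|_2^2+\delta^2(1-\|\alpha\|_2^2)+G.$$
Also $\|\mathbf r\|_2^2-\|A_{I_1}^\dagger\mathbf r\|_2^2$ is a sum of squares, and $m^3\delta|k_j|\ge\delta$.

Take $R_1=(1-\eta^2/2)\sqrt{s_1}$ and $R_2=1-\eta^2/2$. For large $m$, the facts above show that each inequality of $\mathcal S(R_1,R_2)$ becomes, modulo the equations, a sum of squares of affine functions plus a nonnegative multiple of $G$. An admissible product $f^2g_{j_1}\cdots g_{j_k}$ of degree at most $2d$ therefore becomes $\sigma_0+\sigma_1G$, of degree at most $4d$, with $\sigma_0,\sigma_1$ sums of squares. Its pseudo-expectation is nonnegative. Since $\eta^2/2=\epsilon^2/800$, the main claim follows. Proposition 2.1 gives the remaining claims. ∎

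**Remark 3.8.** The cubic law is not caused by the $\ell_1$ norm. Let $x_0$ be flat, assume the hypotheses of Theorem 3.2(ii), and suppose $\Psi\le\frac15s\log n$. Apply (3.5) and Theorem 3.6 with $\eta=1$, $q=s$ and $T=\sqrt s$. The result is a Boolean pseudo-solution $z/\sqrt s$ with exactly $s$ nonzero entries, all outside $I_0$. It matches the data to accuracy $\sqrt s\,m^{-p}$, for any fixed $p$ and with constants depending on $p$.

### 3.4. Positivity under sampling

Let $\Omega$ be the product space with $q$ standard Gaussian coordinates $\xi_\ell\in\mathbb R^m$, called *blocks*, and $m$ coordinates $t_i\sim\pi_i$. For a function $W$ on $\Omega$ and a set $S$ of coordinates, $W_S=\mathbb E[W\mid S]$ is obtained by integrating out the other coordinates.

A function on $\Omega$ is read on $\widehat\Omega$ by setting $\xi_\ell=\xi_{\ell,j_\ell}$. We write $\widehat{\mathbb E}$ for expectation on $\widehat\Omega$ with independent uniform $j_\ell$ and $t_i\sim\pi_i$. Call $S$ *small* if $|S|\le2d+2$. For large $m$ there are at most $M=m^{5d}$ small sets.

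**Proposition 3.9.** *Let $m$ be large, $q\le m$ and $m^{200d}\le N\le e^m$. Let $W:\Omega\to[0,e^{m^2}]$ be measurable, with $W_S\le2$ for $|S|\le2d$. With probability at least $1-e^{-m}$,*
$$\sum_{|S|,|S'|\le d}\widehat{\mathbb E}[f_Sf_{S'}W_{S\cup S'}]\ge-N^{-1/6}\sum_{|S|\le d}\widehat{\mathbb E}f_S^2\tag{3.6}$$
*for all functions $f_S$ on $\widehat\Omega$ depending only on the coordinates in $S$.*

*Proof.* We first reduce to finite spaces. Draw $N_0=\lceil e^{4m^2}\rceil$ Gaussian points for each block, and let $W_S^0$ be the marginals of $W$ under the resulting empirical product measure. At a fixed tuple of drawn points, the bounded differences inequality gives $|W_S^0-W_S|\le1/N$ outside probability $2\exp(-e^{m^2})$. There are at most $e^{10m^3}$ tuples with $|S|\le2d$.

Now draw $N$ of the $N_0$ points in each block, with replacement. Outside probability $qN^2/N_0$ no index repeats, and given this the points are independent Gaussians. Replacing $W_S$ by $W_S^0$ changes the left side of (3.6) by at most $(M/N)\sum\widehat{\mathbb E}f_S^2$. Put $\kappa=N^{-1/5}$, so that $q\kappa+M/N\le N^{-1/6}$. It suffices to prove (3.6) with constant $q\kappa$ when each block ranges over $N_0$ points and the marginals are at most $3$.

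We replace the law of one block at a time by its sample. Let $\nu$ be the current product measure. For a set $U$ of at most $d$ blocks and *any* values $\omega$ of these blocks, define
$$Q_{U,\omega}(f)=\sum_{S,S'}\int f_Sf_{S'}\,W_{U\cup S\cup S'}(\omega,\cdot)\,d\nu,\qquad f\in\bigoplus_{S\cap U=\emptyset,\ |S|\le d-|U|}L^2(\nu_S).$$
The kernels $W_{U\cup S\cup S'}$ are kept fixed throughout. Before any replacement, $Q_{U,\omega}(f)=\int(\sum f_S)^2W(\omega,\cdot)\,d\nu\ge0$. We claim that if all these forms are $\succeq-\beta I$, then after one more replacement they are all $\succeq-\beta'I$, where $\beta'=\beta+\kappa$.

Suppose block $\ell$ is replaced. Only forms with $\ell\notin U$ and $|U|<d$ change. Split $f$ into the part $f_0$ with $\ell\notin S$ and the part $f_1(\xi)$ with $\ell\in S$, where $\xi$ is the value of block $\ell$. Then
$$Q_{U,\omega}(f)=Q_0(f_0)+\int\big[2\langle B_\xi f_0,f_1(\xi)\rangle+Q_\xi(f_1(\xi))\big]\,d\nu_\ell(\xi).$$
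Here $Q_\xi=Q_{U\cup\{\ell\},(\omega,\xi)}$ and $\|B_\xi\|\le3M$. None of $Q_0,B_\xi,Q_\xi$ depends on $\nu_\ell$. By hypothesis $Q_\xi+\beta'I\succeq\kappa I$, so
$$Y_\xi=B_\xi^*(Q_\xi+\beta'I)^{-1}B_\xi\quad\text{satisfies}\quad0\preceq Y_\xi\preceq(9M^2/\kappa)I.$$
Minimizing over $f_1$ in $Q_{U,\omega}+\beta'I\succeq\kappa I$ gives
$$Q_0+\beta'I-\int Y_\xi\,d\nu_\ell\succeq\kappa I.$$

The matrix Hoeffding inequality [20, Theorem 1.3] says that an average of $N$ independent centered symmetric matrices of norm at most $K$ has top eigenvalue above $\kappa$ with probability at most $\dim\cdot\,e^{-N\kappa^2/(8K^2)}$. So the sample average of $Y_\xi$ is $\preceq\int Y_\xi\,d\nu_\ell+\kappa I$ outside probability
$$MN_0^d\exp\big(-N^{1/5}/(648M^4)\big).$$
In that case the new Schur complement is positive semidefinite, and the new form is $\succeq-\beta'I$. Since $N^{1/5}/M^4\ge m^{20}$, a union bound over the $q$ steps and the at most $MN_0^d$ pairs $(U,\omega)$ finishes the proof. ∎

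### 3.5. Proof of Proposition 3.7

Take $c=\epsilon/30$. The integer $C\ge200$ is fixed in Step 4, and $m_0$ is chosen last.

**Step 1: a planted density with nearly constant marginals.** Let $H_k$ be the orthonormal Hermite polynomials. Mehler's kernel
$$\mathcal M_\theta(u,t)=\sum_{k\ge0}\theta^kH_k(u)H_k(t)=\frac1{\sqrt{1-\theta^2}}\exp\frac{2\theta ut-\theta^2(u^2+t^2)}{2(1-\theta^2)}$$
is the density of $N(\theta t,1-\theta^2)$ relative to $N(0,1)$. It is at most $(1-\theta^2)^{-1/2}e^{t^2/2}$. For $0\le\theta<1$ put
$$L^\theta=\prod_{i=1}^m\mathcal M_\theta\Big(q^{-1/2}\sum_\ell(\xi_\ell)_i,\ t_i\Big).$$
Under the law $\mathbb P_\theta$ with this density, the $t_i\sim\pi_i$ are independent, and
$$\mathbf e=q^{-1/2}\sum_\ell\xi_\ell-t=(\theta-1)t+\sqrt{1-\theta^2}\,Z\tag{3.7}$$
with $Z$ independent of $t$.

Let $S$ have at most $8d$ coordinates, of which $q_S$ are blocks, and fix the values of the $t_i$ in $S$. If $q_S=0$, then $L_S^\theta=1$. Otherwise let $\bar\xi=q_S^{-1/2}\sum_{\ell\in S}\xi_\ell$. Then
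$$L_S^\theta=1+\sum_{k\ge1}\theta^k\Lambda_k,\qquad\Lambda_k=(q_S/q)^{k/2}\sum_{|\alpha|=k}\mathbb E_t[H_\alpha(t)]\,H_\alpha(\bar\xi),$$
where $\mathbb E_t$ integrates the $t_i$ outside $S$. Put $\beta=m^{\epsilon/2}q_S/q$, so that $\beta B^2\le m^{-1/2-\epsilon}$. Let $t'$ be an independent copy of $t$ with the same fixed entries. Mehler's formula gives $\mathcal M_\beta(t_i,t_i')=1+\beta t_it_i'+O(\beta^2B^4)$. The linear term has mean zero outside $S$, and therefore
$$1+\sum_{k\ge1}m^{\epsilon k/2}\|\Lambda_k\|_{L^2}^2=\prod_i\mathbb E\,\mathcal M_\beta(t_i,t_i')\le\exp\big(8d\,m^{-1/2-\epsilon}+O(m^{-2\epsilon})\big)\le2.\tag{3.8}$$
Thus $\|L_S^\theta\|_{L^2}\le2$ and $\|\Lambda_k\|_{L^2}\le m^{-\epsilon k/4}$.

Put $R=m^{\epsilon/10}$. Hypercontractivity gives $\|\Lambda_k\|_{L^R}\le R^{k/2}\|\Lambda_k\|_{L^2}\le R^{-2k}$. Call the values of the blocks in $S$ *typical for $S$* if $\sum_{k\ge1}R^k|\Lambda_k|\le1$ for every choice of the fixed $t_i$. By Markov's inequality in $L^R$, they are atypical with probability at most $2^{8d}e^{-R}$. At typical values, the power series extends $L_S^\theta$ to complex $\theta$, and
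$$|L_S^\theta|\le2\qquad(|\theta|\le R).\tag{3.9}$$

**Step 2: truncation.** Put
$$\delta=m^{-p},\qquad\gamma=m^{-2p-3},\qquad D=\lceil100d/\epsilon\rceil,\qquad\theta_j=1-(j+1)\gamma\quad(0\le j\le D).$$
Note that $D+1\le m$. Fix $\theta=\theta_j$. Let $\mathcal G\subset\Omega$ be the event that $\|\mathbf e\|_2\le\delta/2$, all blocks have norm at most $m$, and the blocks are typical for every small set.

Condition on any values of at most $2d+2$ of the $t_i$. By (3.7), the first requirement holds when $\|Z\|_2\le2\sqrt m$. By (3.8) and Cauchy–Schwarz, an event on at most $2d+2$ blocks with Gaussian probability $\alpha$ has conditional $\mathbb P_\theta$-probability at most $2\sqrt\alpha$. A union bound shows that $\mathcal G^c$ has conditional probability at most $e^{-R/3}$.

Set
$$W=L^\theta\mathbf 1_{\mathcal G},\qquad G=\delta^2/2-\|\mathbf e\|_2^2.$$
Both $W$ and $GW$ take values in $[0,e^{m^2}]$. Their marginals on small sets vanish at atypical values, so they are at most $2$ everywhere by (3.9). Moreover $L_S^\theta-W_S$ is nonnegative, and its mean given the $t_i$ in $S$ is at most $e^{-R/3}$.

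Expand $G=\sum_{|P|\le2}G_P$, where $G_P$ depends only on the coordinates in $P$. We have $|G_P|\le2m^2$ when the blocks in $P$ have norm at most $m$.

With probability at least $1-1/m$, the sample has the following properties for all $\theta_j$, all small $S$, and all points of $\widehat\Omega$.

- **(a)** The blocks have norm at most $m$ and are typical for $S$, and $|L_S^\theta-W_S|\le1/N$.
- **(b)** $|\widehat{\mathbb E}[\phi\mid U]-\mathbb E[\phi\mid U]|\le N^{-1/3}$ for $U,P\subseteq S$ and $\phi\in\{W_S,\,G_PW_S\}$.
- **(c)** Inequality (3.6) holds for $W$ and for $GW$.

Indeed, the number of conditions in (a) and (b) is $\exp(O(Cd^2\log m))=e^{o(R)}$. Each condition in (a) fails with probability $O(Ne^{-R/3})$, by Step 1 and Markov's inequality. For (b), use bounded differences and $|\phi|\le4m^2$. Property (c) is Proposition 3.9.

**Step 3: almost positive functionals.** Let
$$\phi^{=U}=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\widehat{\mathbb E}[\phi\mid U']$$
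be the Efron–Stein components of a function on $\widehat\Omega$. Define
$$\Gamma=\sum_{U\text{ small}}(W_U)^{=U},\qquad\mathcal L_\theta\phi=\widehat{\mathbb E}[\Gamma\phi].$$
For small $S$ we have
$$\widehat{\mathbb E}[\Gamma\mid S]=\sum_{U\subseteq S}(W_U)^{=U},\qquad W_S=\sum_{U\subseteq S}\big(\widehat{\mathbb E}[W_S\mid U]\big)^{=U}.$$
By (b), these differ by at most $3^{|S|}N^{-1/3}$. For $|S|\le2d$ we also have
$$\widehat{\mathbb E}[G\Gamma\mid S]=\sum_P\widehat{\mathbb E}\big[G_P\,\widehat{\mathbb E}[\Gamma\mid S\cup P]\ \big|\ S\big],\qquad(GW)_S=\sum_P\mathbb E[G_PW_{S\cup P}\mid S].$$
By the previous estimate and (b), these differ by at most $m^{8d}N^{-1/3}$.

Let $f\in\mathcal F_d$ with $\widehat{\mathbb E}f^2=1$, and put $f_S=f^{=S}$. Then $\sum\widehat{\mathbb E}f_S^2=1$ and $\sum_{S,S'}\widehat{\mathbb E}|f_Sf_{S'}|\le M$. Define
$$F(\theta)=\sum_{|S|,|S'|\le d}\widehat{\mathbb E}[f_Sf_{S'}L^\theta_{S\cup S'}],\qquad\varepsilon_N=2N^{-1/6}.$$
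The two estimates, together with (a) and (c), give
$$\mathcal L_{\theta_j}[f^2]\ge-\varepsilon_N,\qquad\mathcal L_{\theta_j}[Gf^2]\ge-\varepsilon_N,\qquad|\mathcal L_{\theta_j}[f^2]-F(\theta_j)|\le\varepsilon_N.\tag{3.10}$$

**Step 4: strict positivity.** We have $F(0)=1$, and $|F|\le2M$ on $|\theta|\le R$ by (3.9). Let $\mathcal P$ be the polynomial of degree at most $D$ that interpolates $F$ at $\theta_0,\dots,\theta_D$. Hermite's remainder formula gives
$$|F(0)-\mathcal P(0)|=\Big|\frac1{2\pi i}\oint_{|\zeta|=R}\prod_{j=0}^D\frac{\theta_j}{\theta_j-\zeta}\ \frac{F(\zeta)}\zeta\,d\zeta\Big|\le\frac{2M}{(R-1)^{D+1}}\le\frac12.$$
The Lagrange coefficients at $0$ have modulus at most $\gamma^{-D}$. Hence $\sum_j|F(\theta_j)|\ge\gamma^D/2$.

Put $\mathcal L=\sum_j\mathcal L_{\theta_j}$. By (3.10), $\mathcal L_{\theta_j}[f^2]\ge|F(\theta_j)|-3\varepsilon_N$. Choose $C$, depending only on $p$ and $\epsilon$, so that $12m\varepsilon_N\le\delta^2\gamma^D$. Then $\mathcal L[f^2]\ge\gamma^D/4$, and
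$$\mathcal L[(\delta^2-\|\mathbf e\|_2^2)f^2]=\frac{\delta^2}2\mathcal L[f^2]+\mathcal L[Gf^2]\ge\frac{\delta^2\gamma^D}8-m\varepsilon_N\ge0.$$
The case $f=1$ shows $\mathcal L1>0$. Dividing by $\mathcal L1$ completes the proof. ∎

## 4. Lifting and Recovery Below the Threshold

In Section 4.1 we give recovery and failure conditions for CAPReaL. In Section 4.2 we recover $x_0$ in a range where no fixed level of the hierarchy is exact.

### 4.1. Compressive affine phase retrieval via lifting

**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following hold.*

*(i) Let $\tau\ge0$, $\lambda>0$, $t\ge1$ and $\kappa=2(\tau\|x_0\|_1+\|x_0\|_2/\sqrt s)/\lambda$. If*
$$\sqrt\Psi>(1+\kappa)\sqrt{2s\log(en/s)}+Ct,$$
*then $(x_0,x_0x_0^T)$ is the unique solution of coupled CAPReaL with probability at least $1-2e^{-t^2}$.*

*(ii) Suppose that $n\ge Cm$, $\|b\|_\infty\le\|x_0\|_2$, $s\le m\le cs_1^2$ and $\Psi\le cs_1\log(n/m)$. Then, with probability at least $1-Cm^{-1/2}$, the pair $(x_0,x_0x_0^T)$ solves coupled CAPReaL for no $\tau,\lambda\ge0$.*

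*Proof.* (i) Let $(x_0+h,X)$ be feasible, with objective at most that of $(x_0,x_0x_0^T)$. Put $\varsigma=\operatorname{sgn}x_0$. By (2.1),
$$\operatorname{tr}X\ge\|x_0\|_2^2+2\langle x_0,h\rangle,\qquad\|X\|_1\ge\varsigma^TX\varsigma\ge\|x_0\|_1^2+2\|x_0\|_1\langle\varsigma,h\rangle.$$
Hence $h\in\mathcal C_v$ for $v=\varsigma+2(x_0+\tau\|x_0\|_1\varsigma)/\lambda$, and $\|v\|_2\le(1+\kappa)\sqrt s$. Proposition 2.1, Theorem 3.4 and (3.2) give $h=0$. Then $X\succeq x_0x_0^T$ and $\operatorname{tr}X\le\|x_0\|_2^2$, so $X=x_0x_0^T$.

(ii) Take $c=1/400$, and let $r$ be as in Section 3.3 with $\eta=1$. Then $|b+r|\le y$ and $\|r\|_2^2\le\|b\|_2^2\le m$. All estimates below hold outside probability $O(m^{-1/2})$. By (3.5) and Chebyshev's inequality,
$$\|r\|_2^2\le9cs_1\log(n/m),\qquad\sum y_i^2\le3m,\qquad\sum y_i^4\le11m.$$
Reserve a set $I_1$ of $100m$ columns outside $I_0$, so that $\|A_{I_1}^\dagger\|^2\le1/(64m)$. The matrix
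$$\Sigma=A_{I_1}^\dagger\operatorname{diag}\big(y_i^2-(b_i+r_i)^2\big)(A_{I_1}^\dagger)^T\succeq0$$
satisfies $\operatorname{tr}\Sigma\le3/64$ and $\|\Sigma\|_1\le100m\|\Sigma\|_F\le6\sqrt m$.

Next we solve $Ax=r$. If $r=0$, take $x=0$. Otherwise rotate $\mathbb R^m$ so that $r$ points along the first axis. Among the remaining columns, select the $2m$ with the largest first entries. These entries form a vector $\zeta$, and each is at least $\sqrt{\log(n/m)}$ when $n/m$ is large. The other $m-1$ rows of the selected columns are Gaussian and independent of $\zeta$. So the projection $P$ onto their kernel satisfies $\|P\zeta\|_2^2\ge\|\zeta\|_2^2/4$. The vector $x=\|r\|_2P\zeta/\|P\zeta\|_2^2$ then satisfies $Ax=r$ and
$$\|x\|_2^2\le\frac{2\|r\|_2^2}{m\log(n/m)}\le\frac12,\qquad\|x\|_1^2\le2m\|x\|_2^2\le36cs_1.$$
The pair $(x,X)=(x,xx^T+\Sigma)$ is feasible. It has $\operatorname{tr}X<1$, $\|X\|_1\le(36c+6\sqrt c)s_1<s_1$ and $\|x\|_1<\sqrt{s_1}$. All three terms of the objective are therefore smaller than at $(x_0,x_0x_0^T)$. ∎

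For large $\lambda$, part (i) shows that coupled CAPReaL has the threshold $m_*$ of Corollary 3.3. In particular, $O(s\log(en/s))$ measurements suffice when the entries of the reference are comparable to $\|x_0\|_2$.

**Remark 4.2.** The coupling (2.1) is essential. Suppose that only $X\succeq0$ is imposed, as in the convex problem solved in [13], and that $(x_0,x_0x_0^T)$ is optimal. Freezing $x=x_0$ shows that $x_0x_0^T$ minimizes $\operatorname{tr}X+\tau\|X\|_1$ subject to $X\succeq0$ and $a_i^TXa_i=(a_i^Tx_0)^2$. This problem does not involve $b$. The matrix $\Sigma$ above, built with $b=0$, contradicts optimality when $s\le m\le cs_1^2$ and $n\ge Cm$. So, whatever the reference, exact recovery by the uncoupled model faces the quadratic barrier.

### 4.2. Recovery without certification

An algorithm may use the fact that the true signs are statistically typical, whereas a certificate must exclude all sign patterns. To exploit this, we combine a thresholded linear estimator, as in [17], with the SparsePhaseMax program of Hand and Voroninski [11]. The second half of the proof follows their argument. For a comparable gain from one large entry of the signal, see [6].

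---

**Anchored LP Algorithm**

**Input:** $A$, $b$, $y$ and $s$.

**Step 1.** Compute $v=\sum_ib_iy_ia_i$. Keep its $s$ entries of largest modulus and normalize the result to a unit vector $\phi$.

**Step 2.** Minimize $\|x\|_1-4\sqrt s\,\langle\phi,x\rangle$ subject to $|Ax+b|\le y$.

**Output:** the minimizer.

---

**Theorem 4.3.** *If $\|b\|_\infty\le\|x_0\|_2$ and $\|b\|_2^2\ge C\|x_0\|_2^2\,s\log n$, then $x_0$ is the unique minimizer in Step 2 with probability at least $1-C/n$.*

*Proof.* All estimates below hold outside probability $C/n$. Gaussian integration by parts gives $\mathbb Ev=\mu x_0$, where $\mu=\sum b_i(2\Phi(b_i)-1)\ge c\|b\|_2^2$. By Bernstein's inequality, $\|v-\mu x_0\|_\infty\le C\|b\|_2\sqrt{\log n}$. The thresholded vector is within $2\sqrt{2s}\,\|v-\mu x_0\|_\infty$ of $\mu x_0$. Hence $\|\phi-x_0\|_2\le1/4$.

Let $\sigma=\operatorname{sgn}(Ax_0+b)$ and $\mathcal T=\{h:\|h\|_2=1,\ \|h\|_1\le6\sqrt s\}$. Then
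$$\Big\|A^T\sigma-2\sum_i\varphi(b_i)x_0\Big\|_\infty\le C\sqrt{m\log n},\qquad\inf_{h\in\mathcal T}\|Ah\|_1\ge2\varphi(0)m-C\sqrt{ms\log n}.$$
The first bound is a subgaussian tail estimate. The second follows from symmetrization, contraction and Gaussian concentration.

Suppose that $h\in\mathcal T$ and that $x_0+\alpha h$ is feasible for some $\alpha>0$. Then $\sigma_ia_i^Th\le0$ for all $i$, so $\|Ah\|_1=-\langle A^T\sigma,h\rangle$. Since $\varphi(b_i)\le\varphi(0)$ and $m\ge\|b\|_2^2$ is a large multiple of $s\log n$, we obtain
$$\langle x_0,h\rangle\le-1+C\sqrt{s\log n/m}<-1/2.\tag{4.1}$$

Now let $x_0+\alpha h$, with $\|h\|_2=1$ and $\alpha>0$, be feasible with objective at most that of $x_0$. Then $\|h_{I_0^c}\|_1-\sqrt s\le4\sqrt s\,\langle\phi,h\rangle$. This gives $h\in\mathcal T$ and $\langle\phi,h\rangle\ge-1/4$. Therefore $\langle x_0,h\rangle\ge-1/2$, contradicting (4.1). ∎

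**Remark 4.4.** Take the setting of Corollary 3.3 with $\rho\to0$ and
$$Cs\rho^{-2}\log n\le m\le(1-\epsilon)\,6\sqrt{2\pi}\,s\rho^{-3}\log n.$$
With probability tending to one, $x_0$ is the unique solution of (1.2) by [12, Corollary 1.3], and one linear program computes it. Yet, for each fixed $d$, no sum-of-squares proof of degree $2d$ shows that it is optimal.
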